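\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\begin{document}

\title{Optimal simulation cost in multistage convex planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Planning with a generative model is a basic task in learning and control. When the costs are convex and the randomness is exogenous, recent algorithms use a number of simulations per decision that does not depend on the horizon but is exponential in a power of the inverse accuracy. We determine how much of this cost is necessary. For smooth, strongly convex costs with condition number $\kappa$, computing the optimal decision to accuracy $\eps$ takes $\eps^{-\Theta(\sqrt\kappa)}$ simulations in the worst case over horizons and dimensions. For Lipschitz convex costs, average excess cost $\eps$ takes $\exp(\Theta(1/\eps))$ simulations per decision. For smooth convex costs the exponent is $\eps^{-1/2}$, up to a logarithm. The lower bounds hold for every adaptive algorithm. The upper bounds are attained by a splitting method with a geometric allocation of samples.
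\end{abstract}

\section{Introduction and literature review}

Since the work of Kearns, Mansour and Ng \cite{KMN}, a standard way to act in a large environment has been to simulate possible futures from the current state. The cost does not depend on the number of states, but for general Markov decision processes it is exponential in the horizon; see also \cite{OneState} for recent bounds on discounted Bellman equations. Many problems in online learning, predictive control and resource allocation have more structure. Their costs are convex, and the decisions do not influence the random inputs.

We study problems of this kind, written as
\begin{equation}\label{eq:problem}
\text{minimize}\qquad J(u)=\E\sum_{t=1}^T f(X_t;u_{t-1},u_t).
\end{equation}
Here $X_0,\dots,X_T$ is an arbitrary random process, available through a simulator, and $f(x;\cdot,\cdot)$ is convex. The decision $u_t\in\R^d$ may depend on $X_0,\dots,X_t$ only. If the path were known in advance, \eqref{eq:problem} would be an ordinary convex program.

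Shapiro and Nemirovski \cite{SN} analyzed sampled scenario trees for multistage convex programs. Their sample sizes grow like $\eps^{-\Theta(T)}$, and they argued that such programs are generically intractable. The dynamic stochastic approximation of Lan and Zhou \cite{LZ} also has an exponent proportional to $T$, even under strong convexity. For smooth nested expectations of fixed depth, multilevel estimators recover the Monte Carlo rate \cite{SW,SHK}, with constants that depend on the depth.

Another line of work fixes the accuracy and lets the horizon grow. Chen and Goldberg \cite{CG} obtained a cost polynomial in $T$ for optimal stopping. Zhang and Jaillet \cite{ZJ} treat problems of the form \eqref{eq:problem}, and Cetin, Chen and Goldberg \cite{CCG} treat online packing. Both run a gradient method on the space of policies and evaluate the iterates only where they are needed. Their total cost is linear in $T$ but exponential in a power of $1/\eps$. We know of no lower bound that explains this exponential. We answer the following questions for \eqref{eq:problem}.
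\begin{itemize}
\item Does convexity allow a cost polynomial in the horizon, the dimension and $1/\eps$? It does not. For Lipschitz costs the optimal cost per decision is $\exp(\Theta(1/\eps))$.
\item Do smoothness and strong convexity restore a polynomial dependence on $1/\eps$, uniformly in the horizon? They do.
\item What is the best degree of this polynomial? It is $\Theta(\sqrt\kappa)$, where $\kappa$ is the condition number.
\end{itemize}
Section~\ref{sec:theory} gives the model, the lower bound and the algorithm. Section~\ref{sec:examples} applies them to two examples, and section~\ref{sec:discussion} concludes.

\section{Theoretical setting and results}\label{sec:theory}

We include the time and the history in the state, so $X$ is a Markov chain on a standard Borel space. The state $X_0$ is given. Write $\Fcal_t=\sigma(X_0,\dots,X_t)$ and $f_t=f(X_t;\cdot,\cdot)$, with $f$ measurable and $f_t(0)=0$. A \emph{policy} is a square integrable adapted sequence $u=(u_0,\dots,u_T)$. The Euclidean norm is $|\cdot|$, and the two halves of $z\in\R^{2d}$ are $z^-$ and $z^+$.

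For all the costs considered below, $J$ is convex and continuous on the Hilbert space of policies. A policy $u^*$ is then optimal if and only if there are adapted subgradients $\gamma_t\in\partial f_t(u^*_{t-1},u^*_t)$ such that
\begin{equation}\label{eq:foc}
\gamma_t^++\E[\gamma_{t+1}^-\mid\Fcal_t]=0\quad(0\le t\le T),\qquad\text{with }\gamma_0^+=\gamma_{T+1}^-=0.
\end{equation}
These identities remain true when random seeds independent of $X$ are added to the filtration. Hence $u^*$ is also optimal among randomized policies.

\subsection{Model for simulation resources}

A \emph{call} to the simulator takes a state already seen and returns an independent successor, together with its cost function. A \emph{planner} is any adaptive randomized algorithm that learns about the instance through such calls. Only calls are counted. Until section~\ref{sec:regimes} we assume:
\begin{quote}
{\bf (H Cvx)}: Every $f(x;\cdot,\cdot)$ is $1$-strongly convex on $\R^{2d}$, has a $\kappa$-Lipschitz gradient, and satisfies $|\nabla f(x;0,0)|\le1$.
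\end{quote}
Let $N(\kappa,\eps)$ be the least $n$ such that, for every $d$ and $T$, some planner making at most $n$ calls returns $\hat u_0$ with $\E|\hat u_0-u_0^*|^2\le\eps^2$ on every instance satisfying {\bf (H Cvx)}.

\begin{theorem}\label{thm:main}
For $\kappa\ge400$ and $0<\eps\le1/\kappa$,
\[
\eps^{-\sqrt\kappa/45}\ \le\ N(\kappa,\eps)\ \le\ \eps^{-7\sqrt\kappa}.
\]
The lower bound already holds in dimension $d\le33\kappa^2$.
\end{theorem}
Since $N$ is nondecreasing in $\kappa$, the cost is also polynomial in $1/\eps$ for $\kappa<400$. We prove the two inequalities in turn.

\subsection{Step 1: a lower bound for all planners}\label{sec:lower}

The instance has two classical ingredients. A quadratic chain, as in Nesterov's lower bound \cite{Nesterov}, transmits a signal from time $T$ to time $0$ and loses a fraction $O(\kappa^{-1/2})$ of it per step. Shamir's secret sharing \cite{Shamir}, applied recursively as in \cite{BL}, hides the direction of this signal in the scenario tree. The work lies in designing smooth convex costs whose minimizer reconstructs the secret exactly.

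\begin{proposition}\label{prop:lower}
Let $\kappa\ge400$ and $n\ge1$. There are $d\le33\kappa^2$ and $T=O(\log(\kappa n))$ such that every planner making at most $n$ calls has, on some instance satisfying {\bf (H Cvx)},
\[
\big(\E|\hat u_0-u_0^*|^2\big)^{1/2}>\kappa^{-1/2}\,(2\sqrt\kappa\,n)^{-9/\sqrt\kappa}.
\]
\end{proposition}
\noindent{\bf Proof:}
Let $r$ be the power of two in $[\sqrt\kappa,2\sqrt\kappa)$, and put $h=2\log_2r$. Let $\F$ be the field with $q=2r^2$ elements. Fix a set $\Xi$ of $r^2$ nonzero elements of $\F$ and identify it with $\{0,1\}^h$. For an integer $L\ge1$, chosen at the end, put $T=L(h+1)$.

\smallskip\noindent\emph{The process.}
Label the tree of depth $L$, whose branches are indexed by $\Xi$, with symbols from $\F$. The root receives a uniform symbol. An internal vertex with symbol $s$ draws an independent uniform polynomial $p$ of degree less than $r$ with $p(0)=s$, and its child $\xi$ receives the symbol $p(\xi)$. This labelling is drawn once and defines the instance.

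Time is divided into $L$ periods of $h+1$ steps, numbered $\ell=0,\dots,L-1$. The first step of a period reveals nothing. Each of the other $h$ steps reveals a fair bit. The bits of a period name an element of $\Xi$, so the process walks down the tree. The state $X_t$ consists of $t$ and the bits revealed so far. The last state $X_T$ also contains the symbol of the leaf reached. Thus a call discloses at most one leaf symbol and nothing else about the labelling.

\smallskip\noindent\emph{Encoding the symbols.}
Let $e_*$ and $(e_s)_{s\in\F}$ form an orthonormal basis of $\R^{q+1}$. For $0\le\ell\le L$ set
\[
c_\ell=1-(1-1/r)^{L-\ell},\qquad \phi_\ell(s)=\sqrt{c_\ell}\,e_*+\sqrt{1-c_\ell}\,e_s .
\]
These are unit vectors, and $\langle\phi_\ell(s),\phi_\ell(s')\rangle=c_\ell$ for $s\ne s'$. For $\ell<L$ and a polynomial $p$ of degree less than $r$, define
\[
\psi_\ell(p)=\frac1r\big(\phi_{\ell+1}(p(\xi))\big)_{\xi\in\Xi},
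\]
a unit vector made of $r^2$ blocks in lexicographic order. For any two such polynomials,
\begin{equation}\label{eq:angle}
\langle\psi_\ell(p),\psi_\ell(p')\rangle\le\langle\phi_\ell(p(0)),\phi_\ell(p'(0))\rangle .
\end{equation}
If $p(0)=p'(0)$, the right side is $1$. Otherwise $p$ and $p'$ agree on fewer than $r$ of the $r^2$ points of $\Xi$, so the left side is at most $c_{\ell+1}+(1-c_{\ell+1})/r=c_\ell$.

\smallskip\noindent\emph{The costs.}
The decision has one block of size $q+1$ at the start of a period and $r^2$ blocks after its first step. Each later step halves the number of blocks. We pad all decisions to dimension $d=r^2(q+1)$; the padding enters only the first term of \eqref{eq:cost} and vanishes at the optimum.

Let $\mathcal K_\ell$ be the convex cone generated by the vectors $(\phi_\ell(p(0)),\psi_\ell(p))$, over all $p$ of degree less than $r$. It does not depend on the labelling. Let $P_0$ and $P_1$ extract the first and second halves of the blocks of a vector. Define
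\[
g_t(u',u)=\begin{cases}\operatorname{dist}\big((u',u),\mathcal K_\ell\big)^2&\text{if $t$ is the first step of period $\ell$},\\[2pt]
\frac12|u-\sqrt2P_bu'|^2&\text{if step $t$ reveals the bit $b$}.\end{cases}
\]
With $K=(\kappa-1)/3$, and $s_L$ denoting the symbol of the leaf reached, set
\begin{equation}\label{eq:cost}
f_t(u',u)=\tfrac12\big(|u'|^2+|u|^2\big)+Kg_t(u',u)-\mathbf 1_{t=T}\,\langle\phi_L(s_L),u\rangle .
\end{equation}
Each $g_t$ is convex, and its gradient is $3$-Lipschitz and vanishes at $0$. So {\bf (H Cvx)} holds.

\smallskip\noindent\emph{The optimal policy.}
Fix the labelling and define adapted unit vectors $v_t$ as follows. Suppose period $\ell$ starts at a vertex with symbol $s$ and polynomial $p$. The vector equals $\phi_\ell(s)$ at the start of the period and $\psi_\ell(p)$ after its first step. Each bit $b$ then gives $v_t=\sqrt2P_bv_{t-1}$. The norm stays equal to $1$ because all blocks have the same norm. The period ends at $\phi_{\ell+1}(p(\xi))$, which agrees with the start of the next one.

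Define $\nu>0$ by $\cosh\nu=1+1/K$, and put
\begin{equation}\label{eq:amplitude}
a_t=\frac{\cosh(\nu t)}{\sqrt{2K+1}\,\sinh(\nu T)},\qquad \Delta_t=a_t-a_{t-1}\ge0 .
\end{equation}
Since $K\sinh\nu=\sqrt{2K+1}$, the addition formula for $\cosh$ gives
\begin{equation}\label{eq:chain}
a_0=K\Delta_1,\qquad 2a_t=K(\Delta_{t+1}-\Delta_t)\ \ (0<t<T),\qquad a_T+K\Delta_T=1 .
\end{equation}
We claim that $u_t^*=a_tv_t$. To check this we compute the gradients at this policy.

If $t$ is the first step of period $\ell$, write
\[
(a_{t-1}v_{t-1},a_tv_t)=\frac{a_{t-1}+a_t}2\,(v_{t-1},v_t)+\frac{\Delta_t}2\,(-v_{t-1},v_t).
\]
The first term lies in $\mathcal K_\ell$. The second is orthogonal to the first, and by \eqref{eq:angle} it has nonpositive inner product with every generator of $\mathcal K_\ell$. The first term is therefore the projection onto $\mathcal K_\ell$, and $\nabla g_t=\Delta_t(-v_{t-1},v_t)$.

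If step $t$ reveals $b$, then $\nabla g_t=\Delta_t(-2P_b^\top P_bv_{t-1},v_t)$, and the mean of $2P_b^\top P_b$ is the identity. In both cases $\gamma_t=\nabla f_t$ satisfies
\[
\gamma_t^+=(a_t+K\Delta_t-\mathbf 1_{t=T})\,v_t,\qquad
\E[\gamma_t^-\mid\Fcal_{t-1}]=(a_{t-1}-K\Delta_t)\,v_{t-1}.
\]
Now \eqref{eq:chain} gives \eqref{eq:foc}, which proves the claim.

\smallskip\noindent\emph{The error of a planner.}
Take the least $L$ with $r^L>n$, so that $r^L\le2\sqrt\kappa\,n$. By lemma~\ref{lem:secret} in appendix~\ref{app:secret}, the output $\hat u_0$ is independent of the root symbol $s_0$. Since $u_0^*=a_0\phi_0(s_0)$, the mean square error, averaged over the labelling, is at least the variance
\[
\E|u_0^*-\E u_0^*|^2=a_0^2\,(1-1/r)^L\,(1-1/q).
\]
We have $a_0\ge2\kappa^{-1/2}e^{-\nu T}$, $1-1/r\ge e^{-2/r}$ and $1-1/q>1/4$. For some labelling, the root mean square error therefore exceeds
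\[
\kappa^{-1/2}\exp\big(-L\,[\nu(h+1)+1/r]\big).
\]
Finally $\nu\le\sqrt{2/K}\le2.5/\sqrt\kappa$ and $r\ge32$, so
\[
\nu(h+1)+\frac1r\le\frac{5\log_2r+3.5}{\sqrt\kappa}\le\frac{9\ln r}{\sqrt\kappa}.
\]
The error exceeds $\kappa^{-1/2}(r^L)^{-9/\sqrt\kappa}$, as required. \qed

\medskip
If $n$ calls achieve accuracy $\eps\le1/\kappa$, proposition~\ref{prop:lower} gives $(2\sqrt\kappa\,n)^{9/\sqrt\kappa}>\eps^{-1/2}$. Also $2\sqrt\kappa\le\kappa^{2/3}\le\eps^{-\sqrt\kappa/30}$. Hence $n>\eps^{-\sqrt\kappa(1/18-1/30)}=\eps^{-\sqrt\kappa/45}$, the lower bound of theorem~\ref{thm:main}.

\begin{remark}
The proof lets the planner choose which leaves it sees. The bound therefore holds as well for a simulator that returns a whole conditional path in one call.
\end{remark}

\subsection{Optimal sampling scheme}\label{sec:upper}

We now match the lower bound. The underlying iteration is Douglas--Rachford splitting \cite{LM}, which is the basis of progressive hedging in stochastic programming \cite{RW}. As in \cite{ZJ,CCG}, we evaluate it only at the states where it is needed. Conditional expectations are estimated by telescoping over iterations, following multilevel Monte Carlo \cite{Heinrich,Giles} and its recursive fixed-point form \cite{BJKK}.

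The iteration needs about $\sqrt\kappa\log(1/\eps)$ rounds, so each round may multiply the cost by only an absolute constant. In the scheme of \cite{BJKK} this factor grows as the contraction rate approaches $1$. We avoid the growth by charging the sampling noise to the squared steps of the iteration.

Fix $\alpha>0$. Let $\prox_{\alpha f}(z)$ be the minimizer of $\alpha f(w)+\frac12|w-z|^2$, and let $R_t=2\prox_{\alpha f_t}-I$. A \emph{node} is attached to a state at time $t$. In rounds $k=0,1,\dots$ it produces tentative decisions $u_t^k$. If $t\ge1$, it holds a variable $z_t^k\in\R^{2d}$, with $z_t^0=0$, and it is given the decisions $u_{t-1}^k$ of its parent. Round $k$ has four steps.
\begin{enumerate}
\item If $t\ge1$, compute $y_t^k=R_tz_t^k$. By convention $y_t^{-1}=0$.
\item If $t<T$, do the following for each $j=0,\dots,k$. Draw $4^{k-j+1}$ fresh successors of the state. Attach a new node to each, give it $u_t^0,\dots,u_t^{j-1}$, and run it through its rounds $0,\dots,j-1$ and step 1 of round $j$. Average $(y_{t+1}^j-y_{t+1}^{j-1})^-$ over these nodes and discard them. Let $m_t^k$ be the sum of the $k+1$ averages.
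\item Set $u_t^k=\frac12\big((y_t^k)^++m_t^k\big)$ if $0<t<T$. At the ends, set $u_0^k=m_0^k$ and $u_T^k=(y_T^k)^+$.
\item If $t\ge1$, set $z_t^{k+1}=\frac12(z_t^k-y_t^k)+(u_{t-1}^k,u_t^k)$.
\end{enumerate}
To act online, the planner attaches a node to each observed state $X_t$, with the node of $X_{t-1}$ as its parent. From now on $u_t^k$, $y_t^k$ and $z_t^k$ refer to these nodes. Each $u^k=(u_0^k,\dots,u_T^k)$ is a randomized policy.

Let $A_k-1$ be the largest number of calls that a node uses in rounds $0,\dots,k-1$, including those of its auxiliary nodes. Then $A_0=1$ and
\begin{equation}\label{eq:calls}
A_{k+1}\le A_k+\sum_{j=0}^k4^{k-j+1}A_j,\qquad\text{hence}\qquad A_k\le9^k,
\end{equation}
by induction, because $1+4/(1-4/9)<9$.

To analyze the error, let $\omega_t^k$ be all the randomness consumed in round $k$ by the node of $X_t$. These seeds are independent of each other and of $X$. Put
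\[
\Gcal_t=\sigma(X_s,\omega_s^j:\ s\le t,\ j\ge0),\qquad
\Hcal_k=\sigma(X_s,\omega_s^j:\ s\le T,\ j<k),
\]
with $\Hcal_0=\Fcal_T$. For $0<\lambda\le1$, consider the Hilbert space of $(\Gcal_t)$-adapted sequences $z=(z_1,\dots,z_T)$ in $\R^{2d}$ with norm
\begin{equation}\label{eq:norm}
\|z\|^2=\sum_{t=1}^T\E\big[\lambda^{t-1}|z_t^-|^2+\lambda^t|z_t^+|^2\big].
\end{equation}
We identify a policy $u$ with the sequence $((u_{t-1},u_t))_t$. Policies form a closed subspace. The components $z_t^+$ and $z_{t+1}^-$ have equal weight, so the orthogonal projection $\Pi z$ is the policy
\[
u_0=\E[z_1^-\mid\Gcal_0],\qquad u_t=\tfrac12\big(z_t^++\E[z_{t+1}^-\mid\Gcal_t]\big)\ \ (0<t<T),\qquad u_T=z_T^+ .
\]
Write $Rz=(R_tz_t)_t$, $S=(2\Pi-I)R$ and $\eta^k=u^k-\Pi y^k$. Step 4 becomes
\begin{equation}\label{eq:iteration}
z^{k+1}=\tfrac12(z^k+Sz^k)+\eta^k .
\end{equation}
Given $u^*$ and $\gamma$ satisfying \eqref{eq:foc}, set $z^*=u^*+\alpha\gamma$. Condition \eqref{eq:foc} says that $\Pi\gamma=0$. Since $Rz^*=u^*-\alpha\gamma$, we get $\Pi Rz^*=u^*$ and $Sz^*=z^*$. Finally define
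\[
E_k=\|z^k-z^*\|^2,\qquad W_k=\sum_{j=0}^k4^{-(k-j+1)}\|y^j-y^{j-1}\|^2,\qquad\Phi_k=E_k+4W_k .
\]

\begin{lemma}\label{lem:energy}
Suppose every $R_t$ is $\rho$-Lipschitz, with $0<\rho\le\lambda\le1$. Then $\E[\eta^k\mid\Hcal_k]=0$, $\|\eta^k\|^2\le W_k$, and
\begin{equation}\label{eq:energy}
\Phi_{k+1}\le\frac{1+\rho}2\,E_k+3W_k,\qquad \Phi_0=\|z^*\|^2+\|y^0\|^2 .
\end{equation}
\end{lemma}
\noindent{\bf Proof:}
The increment $y_{t+1}^j-y_{t+1}^{j-1}$ depends only on $X_{t+1}$, the seeds of that node, and $u_t^0,\dots,u_t^{j-1}$. Its law given $\Gcal_t$ is therefore a function of $(X_t,u_t^0,\dots,u_t^{j-1})$. For $j\le k$ this is exactly the law sampled in step 2. Given $\Hcal_k$, the samples of round $k$ are independent. By telescoping,
\[
\E[m_t^k\mid\Hcal_k]=\E[(y_{t+1}^k)^-\mid\Gcal_t].
\]
Thus $z^k$ and $\Pi y^k$ are $\Hcal_k$-measurable, and $\E[\eta^k\mid\Hcal_k]=0$. The squared error of $m_t^k$ enters $\|\eta^k\|^2$ with weight at most $\lambda^t$. Bounding each variance by a second moment gives
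\[
\|\eta^k\|^2\le\sum_{t=0}^{T-1}\lambda^t\sum_{j=0}^k4^{-(k-j+1)}\,\E\big|(y_{t+1}^j-y_{t+1}^{j-1})^-\big|^2\le W_k .
\]

The two weights at time $t$ in \eqref{eq:norm} differ by the factor $\lambda$. Hence
\begin{equation}\label{eq:contraction}
\|Rz-Rz'\|^2\le\frac{\rho^2}\lambda\|z-z'\|^2\le\rho\,\|z-z'\|^2 .
\end{equation}
The same holds for $S$, because $2\Pi-I$ is an isometry. Let $D_k=\|\frac12(z^k-Sz^k)\|^2$. The noise $\eta^k$ is orthogonal to every $\Hcal_k$-measurable sequence. So \eqref{eq:iteration} and the parallelogram identity give
\begin{align*}
E_{k+1}&=\tfrac12E_k+\tfrac12\|Sz^k-z^*\|^2-D_k+\|\eta^k\|^2\le\tfrac{1+\rho}2E_k-D_k+W_k,\\
4W_{k+1}&=W_k+\|y^{k+1}-y^k\|^2\le W_k+\|z^{k+1}-z^k\|^2\le D_k+2W_k .
\end{align*}
Adding the two lines cancels $D_k$ and proves \eqref{eq:energy}. \qed

\begin{proposition}\label{prop:upper}
Assume {\bf (H Cvx)} with $\kappa\ge9$. Take $\alpha=\kappa^{-1/2}$ and put $\theta=1-1/(\sqrt\kappa+1)$. The policy $u^k$ uses fewer than $9^{k+1}$ calls per decision and satisfies
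\[
\E|u_0^k-u_0^*|^2\le6\sqrt\kappa\,\theta^k,\qquad J(u^k)-J(u^*)\le4\kappa\,T\,\theta^k .
\]
If the bound on $|\nabla f(x;0,0)|$ is $G$ instead of $1$, both right sides are multiplied by $G^2$.
\end{proposition}
\noindent{\bf Proof:}
Each $R_t$ is $\rho$-Lipschitz with $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$; see \cite{GB}. Indeed, $R_t$ maps $w+\alpha\nabla f_t(w)$ to $w-\alpha\nabla f_t(w)$. Differences $\delta w$ of points and $\delta g$ of gradients satisfy $(\kappa+1)\langle\delta w,\delta g\rangle\ge\kappa|\delta w|^2+|\delta g|^2$ by \cite[Theorem 2.1.12]{Nesterov}. Expanding $|\delta w\pm\alpha\,\delta g|^2$ gives the constant $\rho$.

We have $(1+\rho)/2=\theta\ge3/4$, so lemma~\ref{lem:energy} yields $\Phi_k\le\theta^k\Phi_0$ for every $\lambda\in[\rho,1]$. Therefore
\begin{equation}\label{eq:policy_error}
\|u^k-u^*\|^2=\|\Pi(Rz^k-Rz^*)\|^2+\|\eta^k\|^2\le E_k+W_k\le\theta^k\Phi_0 .
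\end{equation}

It remains to bound $\Phi_0$. By \eqref{eq:contraction}, $\|z^*\|\le\|S0\|+\sqrt\rho\,\|z^*\|$. Here $\|S0\|=\|y^0\|$ and $1-\sqrt\rho\ge(1-\rho)/2=1/(\sqrt\kappa+1)$. The proximal map is nonexpansive and sends $\alpha\nabla f_t(0)$ to $0$, so $|y_t^0|\le2\alpha$. This is the only use of the bound on $|\nabla f_t(0)|$, which explains the factor $G^2$. We obtain
\[
\Phi_0\le\big((\sqrt\kappa+1)^2+1\big)\|y^0\|^2\le2\kappa\|y^0\|^2\le8\sum_{t=1}^T\lambda^{t-1}.
\]
For $\lambda=\rho$ this is at most $4(\sqrt\kappa+1)\le6\sqrt\kappa$, and \eqref{eq:policy_error} gives the first bound. For $\lambda=1$ it equals $8T$. In that case smoothness and $\Pi\gamma=0$ give $J(u^k)-J(u^*)\le\frac\kappa2\|u^k-u^*\|^2$, and the second bound follows. The number of calls is given by \eqref{eq:calls}. \qed

\medskip
For $\kappa\ge400$ and $\eps\le1/\kappa$, take $k=\lceil3(\sqrt\kappa+1)\ln(1/\eps)\rceil$. The mean square error is at most $6\sqrt\kappa\,\eps^3\le\eps^2$. The number of calls is at most $81\,\eps^{-6.6(\sqrt\kappa+1)}\le\eps^{-7\sqrt\kappa}$. This completes the proof of theorem~\ref{thm:main}.

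\begin{remark}
Each node performs one proximal evaluation per round. The number of such evaluations thus exceeds the number of calls by a factor $O(k)$ at most. The remaining work consists of linear combinations of vectors.
\end{remark}

\subsection{Remarks on general settings: regimes without strong convexity}\label{sec:regimes}

Without strong convexity the optimal decision need not be unique, so we measure the excess cost. Assume that some optimal policy satisfies $|u_t^*|\le1$ almost surely for all $t$. We consider two classes of convex costs:
\begin{enumerate}
\item the \emph{Lipschitz} class, in which each $f_t$ is $1$-Lipschitz;
\item the \emph{smooth} class, in which each $\nabla f_t$ is $1$-Lipschitz and $|\nabla f_t(0)|\le1$.
\end{enumerate}
Let $M_{\rm Lip}(\eps)$ and $M_{\rm sm}(\eps)$ be the least numbers of calls per decision that suffice, for every $d$ and $T$, for an online planner to guarantee $J(u)-J(u^*)\le\eps T$ on the respective class. The planner may keep all its earlier samples.

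\begin{theorem}\label{thm:convex}
There are absolute constants $c,C>0$ such that, for all sufficiently small $\eps$,
\[
e^{c/\eps}\le M_{\rm Lip}(\eps)\le e^{C/\eps},\qquad
e^{c/\sqrt\eps}\le M_{\rm sm}(\eps)\le e^{C\log(1/\eps)/\sqrt\eps}.
\]
The lower bounds hold with $d$ and $T$ polynomial in $1/\eps$.
\end{theorem}
The proof, in appendix~\ref{app:convex}, uses the same algorithm and a rescaling of the same instance. In particular, neither class admits a planner whose cost is polynomial in $T$, $d$ and $1/\eps$.

\section{Examples}\label{sec:examples}

\subsection{Online convex optimization with switching costs}

A learner observes a loss $h_t$, plays $u_t$, and pays $h_t(u_t)$ plus, for $t\ge1$, the switching cost $\frac\beta2|u_t-u_{t-1}|^2$. Suppose that $h_t$ is $1$-strongly convex, that its gradient is $\Lambda$-Lipschitz, and that $|\nabla h_t(0)|$ is bounded. Share each $h_t$ equally between the stages $t$ and $t+1$, assigning $h_0$ and $h_T$ entirely to the first and last stages. After multiplication by $2$, this is \eqref{eq:problem} with $\kappa=2\Lambda+4\beta$.

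With exact forecasts of the next $k$ losses, Li, Qu and Li \cite{LQL} show that the optimal dynamic regret decays like $\exp(-\Theta(k/\sqrt\kappa))$. Suppose instead that the learner has a generative model of the losses and competes with the best policy for that model. Proposition~\ref{prop:upper} gives the same order of decay with $9^{k+1}$ simulated transitions per decision, whatever the correlations between the losses.

\subsection{Storage under correlated prices}

Let $u_t$ be a vector of stock levels. Suppose the stage cost is the sum of a convex trading cost in $u_t-u_{t-1}$ and a convex holding cost in $u_t$. Both may depend on the whole history of prices and demands. If their Lipschitz constants and the norm of the optimal stock are bounded, a rescaling puts the problem in the Lipschitz class. Theorem~\ref{thm:convex} then gives average excess cost $\eps$ with $\exp(O(1/\eps))$ calls per decision, independently of the horizon and of the dimension of the price process.

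\section{Discussion and conclusion}\label{sec:discussion}

We determined the logarithm of the simulation cost of convex planning up to a constant factor in two regimes. It is $\sqrt\kappa\log(1/\eps)$ for smooth, strongly convex costs and $1/\eps$ for Lipschitz costs. In both cases it is the number of rounds of the splitting method. The algorithm pays a constant factor in samples for each round. The lower bound shows that no planner does better on the worst instances, up to the constant in the exponent.

Several questions remain. A logarithmic gap is left in the exponent for the smooth class. Our hard instances have dimension polynomial in $\kappa$, and the exponent may be smaller in fixed dimension. Finally, the stages interact only through finite costs, so hard constraints that link consecutive decisions are not covered.

\appendix
\section{Appendix: recursive secret sharing}\label{app:secret}

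We recall the secrecy property of \cite{Shamir,BL} in the form needed for the labelled tree of section~\ref{sec:lower}.

\begin{lemma}\label{lem:secret}
Let $0\le\ell\le L$. If an adaptive randomized algorithm reads fewer than $r^{L-\ell}$ leaf symbols, then its random bits and observations are jointly independent of the symbols at depths at most $\ell$.
\end{lemma}
\noindent{\bf Proof:}
First fix a vertex of depth $\ell$ and a set of fewer than $r^{L-\ell}$ leaves below it. We show, by downward induction on $\ell$, that the conditional law of their symbols does not depend on the symbol $s$ of the vertex. For $\ell=L$ the set is empty.

For $\ell<L$, call a child \emph{heavy} if at least $r^{L-\ell-1}$ of the chosen leaves lie below it. At most $r-1$ children are heavy. By polynomial interpolation, and because $0\notin\Xi$, their symbols are jointly uniform for every $s$. Given the symbols of all the children, the subtrees are independent. By induction, the law of the chosen leaves below any other child does not depend on the symbol of that child. This completes the induction.

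The subtrees at depth $\ell$ are independent given the symbols at depths at most $\ell$. Hence any fixed set of fewer than $r^{L-\ell}$ leaves is independent of those symbols. Now fix the random bits of the algorithm. A given sequence of queries and answers occurs exactly when a fixed set of fewer than $r^{L-\ell}$ leaves carries prescribed symbols. Its conditional probability therefore does not depend on the symbols at depths at most $\ell$. \qed

\section{Appendix: proof for general convex costs}\label{app:convex}

We prove theorem~\ref{thm:convex}. Throughout, $\lambda=1$ in \eqref{eq:norm}.

\smallskip\noindent\emph{Upper bound, Lipschitz class.}
Run the scheme of section~\ref{sec:upper} with $\alpha=1$ for rounds $0,\dots,k-1$, and play $\bar u=\frac1k\sum_{j<k}u^j$. Each $R_t$ is nonexpansive, so lemma~\ref{lem:energy} applies with $\rho=1$ and gives $\Phi_{j+1}\le\Phi_j-W_j$. We have $\|z^*\|^2=\|u^*\|^2+\|\gamma\|^2\le3T$ and $\|y^0\|^2\le4T$. Hence
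\begin{equation}\label{eq:sums}
\sum_{j\ge0}W_j\le7T,\qquad\|z^k\|\le(\sqrt7+\sqrt3)\sqrt T\le\tfrac92\sqrt T .
\end{equation}

Extend $J$ to all sequences by $J(w)=\E\sum_tf_t(w_t)$. This function is convex and $\sqrt T$-Lipschitz. Let $w_t^j=\prox_{f_t}(z_t^j)$. Then $\gamma^j=z^j-w^j$ is a subgradient of $J$ at $w^j$, and
\[
\delta^j:=\tfrac12(z^j-Sz^j)=(I-\Pi)w^j+\Pi\gamma^j,\qquad z^j-\delta^j=\Pi w^j+(I-\Pi)\gamma^j .
\]
Using these identities, then $z^{j+1}=z^j-\delta^j+\eta^j$ and lemma~\ref{lem:energy}, we get
\begin{align*}
J(w^j)-J(u^*)&\le\langle\gamma^j,w^j-u^*\rangle=\langle\delta^j,z^j-\delta^j-u^*\rangle\\
&\le\tfrac12\big(\|z^j-u^*\|^2-\|z^j-\delta^j-u^*\|^2\big)\\
&\le\tfrac12\big(\|z^j-u^*\|^2-\|z^{j+1}-u^*\|^2+W_j\big).
\end{align*}
By convexity and \eqref{eq:sums}, the average $\bar w=\frac1k\sum_{j<k}w^j$ satisfies $J(\bar w)-J(u^*)\le9T/(2k)$. Step 4 reads $z^{j+1}-z^j=u^j-w^j$, so $\bar u-\bar w=z^k/k$. Consequently $J(\bar u)-J(u^*)\le9T/k$, and \eqref{eq:calls} gives $M_{\rm Lip}(\eps)\le9^{\lceil9/\eps\rceil}$.

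\smallskip\noindent\emph{Upper bound, smooth class.}
Let $\mu=\eps/2$. Apply proposition~\ref{prop:upper} to the costs $f_t/\mu+\frac12|\cdot|^2$, with $\kappa=1+1/\mu$ and $G=1/\mu$. Comparing with the original optimum $u^*$ gives
\[
J(u^k)\le J(u^*)+\mu T+4\kappa\,T\theta^k/\mu .
\]
The excess is at most $\eps T$ for some $k=O(\eps^{-1/2}\log(1/\eps))$.

\smallskip\noindent\emph{Lower bounds.}
Take the instance of proposition~\ref{prop:lower} with $\kappa$ large. Let $L$ be the largest even integer such that $T=L(h+1)\le0.4\sqrt\kappa$. Then $T\ge0.2\sqrt\kappa$ and $\nu T\le1$. From \eqref{eq:amplitude},
\[
a_T\ge\kappa^{-1/2},\qquad \tfrac12\le a_t/a_T\le1,\qquad\text{and also}\qquad(1-1/r)^L\ge1-L/r\ge\tfrac12 .
\]
Both $a_t$ and $\Delta_t$ increase with $t$, so $a_t+K\Delta_t\le1$ by \eqref{eq:chain}. The gradients computed in section~\ref{sec:lower} thus satisfy $|\gamma_t^+|\le1$ and $|\gamma_t^-|\le\sqrt2$.

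For $\mu>0$ define $F_t(w)=\mu a_T^{-2}f_t(a_Tw)$. This cost is $\mu$-strongly convex with a $\mu\kappa$-Lipschitz gradient. Its optimal policy, again denoted $u^*$, is $u_t^*=(a_t/a_T)v_t$ and lies in the unit ball. With $w_t^*=(u_{t-1}^*,u_t^*)$, the norms of $\nabla F_t(0)$ and $\nabla F_t(w_t^*)$ are at most $2\mu\sqrt\kappa$.

For the smooth class take $\mu=1/\kappa$ and $\bar F_t=F_t$. For the Lipschitz class take $\mu=1/(4\sqrt\kappa)$ and
\[
\bar F_t(w)=\min_{w'}\big\{F_t(w')+|w-w'|\big\}.
\]
The latter function is convex and $1$-Lipschitz. It agrees with $F_t$ at $0$ and at $w_t^*$, where $|\nabla F_t|\le1/2$. In both cases,
\begin{equation}\label{eq:growth}
\bar F_t(w)\ge\bar F_t(w_t^*)+\langle\nabla F_t(w_t^*),w-w_t^*\rangle+\frac\mu2\min\{|w-w_t^*|^2,4\}.
\end{equation}
In the smooth case this follows from strong convexity. In the Lipschitz case, the left side exceeds the affine part by at least $\min_{w'}\{\frac\mu2|w'-w_t^*|^2+\frac12|w-w'|\}$. This minimum increases with $|w-w_t^*|$ and equals $\frac\mu2|w-w_t^*|^2$ up to distance $1/(2\mu)\ge2$.

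Sum \eqref{eq:growth} over $t$ and take expectations. The linear terms cancel by \eqref{eq:foc}. So $u^*$ is optimal for the costs $\bar F_t$, and every policy satisfies
\begin{equation}\label{eq:regret}
J(u)-J(u^*)\ge\frac\mu2\sum_{t=1}^{T/2}\E\min\{|u_t-u_t^*|^2,4\}.
\end{equation}

Suppose the planner makes fewer than $r^{L/2}$ calls in total. Average over the labelling and condition on the bits of the observed path. For $t\le T/2$, the vector $u_t^*$ is a function of the symbols at depths at most $L/2$. By lemma~\ref{lem:secret} it is independent of $u_t$. Each symbol is marginally uniform, so the variance of $u_t^*$ is at least
\[
(a_t/a_T)^2\,(1-1/r)^L\,(1-1/q)\ge1/16 .
\]
Let $\tilde u_t$ be the projection of $u_t$ onto the unit ball. Then $\min\{|u_t-u_t^*|^2,4\}\ge|\tilde u_t-u_t^*|^2$, whose mean is at least this variance. By \eqref{eq:regret}, the excess cost is at least $\mu T/64$ for some labelling.

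Choose $\kappa$ so that $\mu=128\eps$. Since $r^{L/2}=2^{hL/4}\ge2^{T/8}$, a planner with excess cost at most $\eps T$ needs at least $2^{T/8}/(T+1)$ calls per decision. Here $T=\Theta(\sqrt\kappa)$, which is $\Theta(\eps^{-1/2})$ for the smooth class and $\Theta(1/\eps)$ for the Lipschitz class. \qed

\end{document}
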